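\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{\textbf{A Moral AI That Sustains Its Own Demand}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ao and Wu (2026) show that a moral AI, one that rules out defection in a Prisoner's Dilemma, can destroy its own demand by exposing conditional cooperators to adverse evolutionary selection. We keep their game, their hidden preferences and their random matching, and construct a moral AI for which the conclusion is reversed. It rules out defection in small, voluntary, unconditional steps, through an observed exchange of pledges that uses public randomization and has no deadline. For every positive share of conditional cooperators below the threshold for cooperation without AI, \emph{every} Perfect Bayesian equilibrium has universal adoption, full cooperation and no selection. From any interior initial share, under replicator dynamics and any equilibrium selection, total defection over all time is finite. Among technologies based on unconditional pledges, two features of the design are necessary. With a deadline, total cooperation is finite instead. If users always learn whether their opponent is bound, non-adoption remains an equilibrium at low shares. With small enforcement errors the share of conditional cooperators tends to zero, yet adoption is universal from a finite date onward.
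\end{abstract}

\newpage
\section{Introduction}

Can an AI that only ties its user's hands remain in use when an unconstrained alternative is available? \citet{Hendrycks} suggests that it cannot, because constraints close off profitable actions. \citet{AoWu} identify a second obstacle, which arises even when the constraint is useful. In their model, selfish individuals and conditional cooperators are randomly matched to play a Prisoner's Dilemma, and preferences are private. Each individual may adopt a moral AI that visibly rules out defection. Only conditional cooperators adopt it, selfish individuals exploit them, and their share falls until demand disappears. Ao and Wu call the technology self-liquidating. They find an escape when individuals may refuse to interact, but only in some equilibria.

The obstacle looks general. A selfish individual can copy any choice of AI and then defect whenever she is free to do so, so every act of voluntary cooperation is selected against. A technology that avoids selection must therefore obtain all of its cooperation from binding constraints. But voluntary cooperation by the opponent is the reason to accept a constraint in the first place. Without it, one expects an equilibrium in which nobody goes first.

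This paper shows that the obstacle can be overcome in every equilibrium. We construct a \emph{gradual moral AI}. The two users take turns making small pledges of the form ``my AI will not defect if the next public coin lands heads.'' The exchange stops when a coin lands heads or someone declines, and the Prisoner's Dilemma is then played once. There is no deadline, but the expected number of rounds is finite. The first pledge also contains a \emph{standing clause}, which binds its maker with a small probability regardless of the coins. If the exchange breaks down, the opponent may be shown that this clause applies, and each pledge makes such disclosure slightly more likely. No pledge is conditional on the opponent's behavior, and the AI never forces anyone to defect or to punish.

Let $x$ be the share of conditional cooperators, and let $\kappa$ be the share they need in order to cooperate without AI. Our main result is that, whenever $0<x<\kappa$, every Perfect Bayesian equilibrium has both types pledging until both users are bound. Cooperation has probability one, and the two types earn exactly the same material payoff. The AI is designed for the payoffs but not for $x$, and beliefs after unexpected moves are unrestricted. The reason is that conditional cooperators are needed only off the equilibrium path. Their response to the standing clause makes it worthwhile to keep the exchange going, however rare they are. Since the exchange then never breaks down, they are never exploited.

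The evolutionary conclusion follows. Under replicator dynamics, from any interior state and under any equilibrium selection, the share of conditional cooperators never falls below $\min\{x(0),\kappa\}$, and total defection over all time is finite. No technology based on unconditional pledges can guarantee a higher share. Within this class, we also show that a deadline makes total \emph{cooperation} finite, and that full transparency about who is bound preserves an equilibrium without adoption when $x$ is small.

We consider three extensions. First, if the AI is bypassed with a small probability, selection against conditional cooperators resumes, but demand does not erode with them. Second, the results extend to finitely many levels of cooperative preference, provided the designer knows an upper bound. Third, when the all-or-nothing moral AI of Ao and Wu is offered beforehand and $0<x<\kappa$, nobody chooses it.

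The construction asks more of the technology than their model does. It needs many observed rounds, a shared source of randomness and verifiable disclosure. These would be burdensome for people, but they are plausible for software agents. Whether a moral AI survives can thus depend on how its constraint is taken on and disclosed, even when the content of the constraint is unchanged.

\subsection*{Literature Review}

The model is that of \citet{AoWu}, who use the indirect evolutionary approach of \citet{GuthYaari}. The imitation argument for hidden preferences is standard \citep{DEY}. Our standing clause combines the two frictions that Ao and Wu study separately, stochastic commitment and imperfect observability. \citet{Chassang} and \citet{LoZhao} study the survival of aligned AI through enforcement and targeted reciprocation. In those papers selection acts on the AI, whereas here it acts on its users.

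Dividing a promise into small steps is an idea of \citet{Schelling}, developed by \citet{PitchfordSnyder} and \citet{MartinSchlag}, among others. \citet{Renou} studies unconditional restrictions of one's own actions, and \citet{DengConitzer} let players impose them gradually. The closest protocol is that of \citet{GOC}, in which players commit to side payments in small increments and any player can end the commitment phase. The results on gradual commitment show that an efficient outcome arises, exactly or approximately, in \emph{some} equilibrium. The corresponding part of our theorem is easy. Our contribution is to eliminate every other outcome, using pledges that can only rule out defection.

Conditional commitments, such as the programs of \citet{Tennenholtz}, are the usual remedy for the one-shot Prisoner's Dilemma. \citet{Dafoe} contrast them with unconditional commitments, which do not suffice in a single stage. \citet{Salcedo} obtains cooperation as one equilibrium by letting a mediator control timing and information.

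That a few cooperative types can discipline many selfish ones goes back to \citet{KMRW}. Their tit-for-tat type is committed to a strategy, and cooperation fails in the final periods. \citet{Watson} and \citet{AndreoniSamuelson} vary the stakes over time when types are private, the latter with conditional cooperators. Our conditional cooperators are content to defect against defectors, so their presence alone does not remove the all-defect equilibrium; see Proposition~\ref{prop:limits}(ii). We also borrow three ideas from implementation theory: splitting an outcome into small lotteries \citep{AbreuMatsushima}, using slight moral preferences to obtain uniqueness \citep{Matsushima}, and offering inducements that are never paid in equilibrium \citep{MondererTennenholtz}.

\section{The Static Model}

\subsection{Preferences and AI technologies}

Individuals in a unit-mass population are randomly paired to play a Prisoner's Dilemma with material payoffs $T>R>P>S$. We normalize $R=1$, $P=0$, $T=1+g$ and $S=-\ell$, where $g,\ell>0$. A selfish individual, type $\tau$, maximizes her material payoff. A conditional cooperator, type $\theta$, receives an extra utility $b>g$ from mutual cooperation. Table~\ref{tab:u} gives the utilities. Types are private, and the share $x$ of type $\theta$ is commonly known.

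\begin{table}[ht]
\centering
\caption{\label{tab:u}Utility of a row player of type $i$, where $b_\theta=b$ and $b_\tau=0$}
\begin{tabular}{c|cc}
 & $C$ & $D$\\ \hline
$C$ & $1+b_i$ & $-\ell$\\
$D$ & $1+g$ & $0$
\end{tabular}
\end{table}

Define
\[
\kappa=\frac{\ell}{\ell+b-g},\qquad \Lambda=1+b+\ell,\qquad c=\min\{g,\ell\}.
\]
Cooperation is optimal for type $\theta$ exactly when her opponent cooperates with probability at least $\kappa$. Hence, without AI, everyone defects when $x<\kappa$. The number $\Lambda$ is the range of utilities, and $c$ is the least material gain from defecting.

\begin{definition}\label{def:tech}
In a \emph{pledge technology}, nature draws a state $\omega$, independent of types, which includes a fair assignment of any roles. An almost surely finite number of stages follows. At each stage the users simultaneously choose pledges from finite menus. A \emph{pledge} is a set of states, and the empty set is always on the menu. Menus, signals and termination may depend on $\omega$ and on past pledges. At the end, a user is \emph{bound} if $\omega$ lies in one of her own pledges, in which case her AI plays $C$. Otherwise she is \emph{free}, knows it, and chooses her action. Actions are simultaneous.
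\end{definition}

A pledge is irrevocable, and whether it binds does not depend on anything the opponent does. A user who never pledges has an unconstrained AI. The moral AI $M$ of Ao and Wu is the one-stage technology whose only nonempty pledge is the whole state space. In their model nobody adopts $M$ when $x\le \ell/\Lambda$. Their versions with imperfect observability and stochastic commitment are also one-stage pledge technologies.

\subsection{AI-Mediated Strategic Interactions}

\begin{definition}\label{def:G}
The \emph{gradual moral AI}, denoted $G$, makes one user the \emph{proposer} and the other the \emph{responder}, at random. Nature draws an unobserved $U$, uniform on $[0,1]$, and independent coins $1,2,\dots$, where coin $n$ lands heads with probability $h_n$. Round $n$ is public and runs as follows.
\begin{enumerate}
\item The proposer pledges not to defect if coin $n$ lands heads, or she declines. Her first pledge also contains a \emph{standing clause}: not to defect if $U\le\pi$.
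\item If the proposer has pledged, the responder pledges not to defect if coin $n$ lands heads, or she declines. In either case coin $n$ is then tossed.
\end{enumerate}
If both pledge and the coin lands tails, round $n+1$ begins. Otherwise the exchange ends and the users act. If it ends without a head, after $k$ pledges in total, we call this \emph{open ending $k$}. At open ending $k$ the responder is privately shown a \emph{certificate} before acting if and only if $U\le s_k$.
\end{definition}

A decline by the proposer in round $n$ leads to open ending $2n-2$. A decline by the responder, followed by tails, leads to open ending $2n-1$. We set
\[
\pi=\frac{\kappa}{4\Lambda},\qquad s_k=\frac{k}{k+1}\,\pi .
\]
Since $s_k<\pi$, a certificate proves that the standing clause applies.

We specify the coins through the probability $w_n$ that the first head occurs in round $n$, so that $h_n=w_n/\sum_{t\ge n}w_t$. Let $\delta=\pi/2$, and let $L_j$ be the least integer with $(1-\delta)^{L_j}\le\delta2^{-j}$. Divide the rounds into consecutive blocks $j=1,2,\dots$. Block $j$ has $L_j+1$ rounds, with weights
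\[
2^{-j}\delta,\quad 2^{-j}\delta(1-\delta),\quad\dots,\quad 2^{-j}\delta(1-\delta)^{L_j-1},\quad 2^{-j}(1-\delta)^{L_j}.
\]
These sum to $2^{-j}$. The last round of block $j$, denoted $m_j$, is a \emph{checkpoint}. Because $m_j=O(j^2)$, the expected number of rounds is at most $\sum_j2^{-j}m_j<\infty$ under any strategies. None of the parameters depends on $x$.

An \emph{equilibrium} is a Perfect Bayesian equilibrium in behavior strategies \citep{FudenbergTirole}. At each public history, a user holds a belief about her opponent's type that does not depend on her own type. This belief changes only when the opponent moves. It follows Bayes' rule whenever the move has positive probability under the current belief, and is otherwise unrestricted. Each type's continuation strategy is optimal at every information set.

Let $y$ be the probability that nobody declines in a match. This is our measure of adoption. When nobody declines, the exchange ends with a head and both users are bound. Let $\Delta=F^\theta-F^\tau$ be the difference between the two types' expected material payoffs.

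\begin{lemma}\label{lem:main}
Let $0<x\le1$. In every equilibrium under $G$:
\begin{enumerate}
\item[(i)] in each round, a type-$\theta$ responder is at least as likely to pledge as a type-$\tau$ responder;
\item[(ii)] at each open ending reached with positive probability, the responder is of type $\theta$ and cooperates with probability at least $\kappa$.
\end{enumerate}
\end{lemma}
\noindent\textit{Proof:} See Appendix.

\medskip
The probability in part (ii) is that of the joint event, conditional on the ending. Thus the exchange can break down only into substantial voluntary cooperation. When $x<\kappa$, there are too few conditional cooperators for that to happen.

\begin{theorem}\label{thm:static}
Under the gradual moral AI $G$:
\begin{enumerate}
\item[(i)] For every $0<x<1$, there is an equilibrium with $y=1$.
\item[(ii)] If $0<x<\kappa$, every equilibrium has $y=1$. Both users cooperate with probability one, and $\Delta=0$.
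\item[(iii)] If $\kappa\le x<1$, every equilibrium has $\Delta\le0$ and $\displaystyle 1-y\le\frac{3}{c\kappa}\,x|\Delta|$.
\end{enumerate}
\end{theorem}
\noindent\textit{Proof:} See Appendix.

\medskip
The argument starts at a late checkpoint $m$. A pledge there exposes the proposer to a loss of order $h_m$. It also raises the probability of a certificate by an amount of order $1/m^2$, and a conditional cooperator who sees the certificate cooperates. The gain is of order $x/m^2$, while $m^2h_m\to0$ along checkpoints. For any $x>0$, the proposer therefore prefers one more pledge to mutual distrust at all sufficiently late checkpoints, even if she expects no pledge in return.

This incentive travels backward. The stake in each earlier round is small relative to the total stake that remains before the checkpoint. A user who expects the exchange to continue that far wants to continue it herself. The induction reaches the first round, where the proposer accepts the standing clause in return for the whole gain from cooperation.

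Pessimistic beliefs could break this chain. If a responder's pledge were unexpected, the proposer might attribute it to a selfish type, and the certificate would then be worthless to her. The rising disclosure probability prevents this. A conditional cooperator values knowing that her opponent is bound, so she strictly prefers pledging to mutual distrust. Her pledges are therefore expected, and Bayes' rule keeps the proposer's belief at or above $x$.

\section{Evolution of preferences}

Now let the share of conditional cooperators respond to material payoffs. A \emph{path} consists of an absolutely continuous function $x(t)$ and an equilibrium at $x(t)$ for each date $t$, with outcomes measurable in $t$, such that for almost every $t$,
\[
\dot x=x(1-x)\Delta .
\]
The equilibrium selection is otherwise arbitrary and may change over time.

\begin{theorem}\label{thm:dynamic}
Consider any path under $G$ with $0<x(0)<1$.
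\begin{enumerate}
\item[(i)] If $x(0)<\kappa$, then $x(t)=x(0)$ and $y(t)=1$ for all $t$.
\item[(ii)] If $x(0)\ge\kappa$, then $x(t)\ge\kappa$ for all $t$, and
\[
\int_0^\infty\bigl(1-y(t)\bigr)\,dt\le\frac{3}{c\kappa}\log\frac{1-\kappa}{1-x(0)} .
\]
\end{enumerate}
\end{theorem}
\noindent\textit{Proof:} See Appendix.

\medskip
Defection occurs only after someone declines, so total defection is finite along every such path. Under $M$, by contrast, Ao and Wu show that $x(t)$ tends to $\min\{x(0),\ell/\Lambda\}$, where $\ell/\Lambda<\kappa$, and that adoption tends to zero. The next result shows which features of $G$ account for the difference.

\begin{proposition}\label{prop:limits}
Consider any pledge technology, and let $Y$ be the probability that a randomly chosen user cooperates.
\begin{enumerate}
\item[(i)] \textbf{Deadlines.} Suppose there are at most $K$ stages, and let $\lambda=(1+\max\{g,\ell\})/c$. Every path with $0<x(0)<1$ satisfies
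\[
\int_0^\infty Y(t)\,dt\le\frac{1+\lambda+\dots+\lambda^K}{c}\,\log\frac1{1-x(0)} .
\]
\item[(ii)] \textbf{Transparency.} Suppose each user always learns, before acting, whether her opponent is bound. If $x\le\ell/\Lambda$, there is an equilibrium with no pledges and $Y=0$.
\item[(iii)] \textbf{The range of shares.} If $x=0$, there is an equilibrium with no pledges and $Y=0$. If $\kappa\le x<1$, there is an equilibrium with no pledges and $\Delta\le-c$. For $0<x<1$, no equilibrium has $\Delta>0$.
\end{enumerate}
\end{proposition}
\noindent\textit{Proof:} See Appendix.

\medskip
Part (i) shows that the failure identified by Ao and Wu extends to every pledge technology with a deadline, whatever its observability and enforcement. Part (ii) shows that removing the deadline is not enough. In particular, if the standing clause and the certificate were deleted from $G$, non-adoption would again be an equilibrium at low shares. Part (iii) shows that no pledge technology guarantees adoption outside the interval $0<x<\kappa$, or guarantees a long-run share above $\min\{x(0),\kappa\}$. In both respects $G$ is optimal.

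\section{Robustness}

\subsection{Stochastic commitment}\label{sec:eps}

Equal fitness in Theorem~\ref{thm:static} relies on perfect enforcement. Suppose instead, following Ao and Wu, that each user's AI is independently bypassed with probability $\varepsilon$. A bypassed user is free whatever she has pledged. At the action stage a user privately learns whether she is free, but not why. The certificate is still shown when $U\le s_k$, and it does not reveal a bypass. Let
\[
\bar\varepsilon=\min\left\{\frac{1-\kappa}{1+\ell},\ \frac{g}{1+2g}\right\}.
\]

\begin{proposition}\label{prop:eps}
Let $0<\varepsilon<\bar\varepsilon$. An equilibrium with $y=1$ exists for every $0<x<1$, and every equilibrium has $y=1$ if $0<x<\kappa$. Along every path with $0<x(0)<1$, we have $x(t)\to0$. Nevertheless, from some finite date onward, $y(t)=1$ and each user cooperates with probability at least $1-\varepsilon$.
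\end{proposition}
\noindent\textit{Proof:} See Appendix.

\medskip
Bypassed conditional cooperators still cooperate, so they are selected against. Demand survives because $G$ needs only a positive share of them, and their share is positive at every finite date. Erosion of preferences need not imply erosion of demand.

\subsection{Heterogeneous preferences}

Restore $\varepsilon=0$. Let there be finitely many types, with benefits $b_i\in[0,b]$ and $b_i\ne g$. Let $x$ be the total share of types with $b_i>g$, and let $z$ be the share with $b_i=0$. The technology $G$ and the number $\kappa$ are computed from the upper bound $b$. Along a path, each type's share grows at a rate equal to its material payoff minus the population average.

\begin{proposition}\label{prop:het}
An equilibrium with $y=1$ exists for every $0<x<1$. If $0<x<\kappa$, every equilibrium has $y=1$ and gives all types the same material payoff. Along every path with $x(0)>0$ and $z(0)>0$, we have $x(t)\ge\min\{x(0),\kappa\}$ and
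\[
\int_0^\infty\bigl(1-y(t)\bigr)\,dt\le\frac3{c\kappa}\log\frac1{z(0)} .
\]
\end{proposition}
\noindent\textit{Proof:} See Appendix.

\subsection{Competition with all-or-nothing moral AI}

Return to two types and $\varepsilon=0$. Suppose the users first decide, simultaneously and observably, whether to adopt $M$. If neither does, they enter the exchange of Definition~\ref{def:G}, where each can remain unconstrained by declining. Otherwise they act at once, and a user who has not adopted $M$ is free.

\begin{proposition}\label{prop:M}
Let $0<x<\kappa$. An equilibrium exists, and in every equilibrium nobody adopts $M$ and nobody declines in the exchange.
\end{proposition}
\noindent\textit{Proof:} See Appendix.

\medskip
This range contains the interval $\ell/\Lambda<x<\kappa$, on which $M$ is adopted and erodes its own demand when it is the only moral AI.

\section{Conclusion}

A moral AI need not screen its users, refuse partners or condition its constraint on the opponent in order to survive. In the Prisoner's Dilemma, an open-ended exchange of unconditional pledges makes cooperation the only equilibrium outcome whenever conditional cooperators are present but too scarce to cooperate on their own. With perfect enforcement it does so at no evolutionary cost to them.

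The analysis has limits. We assume that pledges and coins are observed without error and that rounds are costless. The induction becomes longer as $x$ falls, and we have not tried to minimize the number of rounds. Proposition~\ref{prop:M} covers one rival technology, chosen before the exchange begins. Whether uniqueness can survive free entry of arbitrary rival designs remains open.

\subsection*{Declaration of AI use}

This paper, including its proofs, was produced by Anthropic's Claude.

\appendix
\section{Appendix}

The proofs of Lemma~\ref{lem:main} and Theorem~\ref{thm:static} allow any bypass probability $0\le\varepsilon<\bar\varepsilon$, as in Section~\ref{sec:eps}. The baseline model is the case $\varepsilon=0$.

\subsection{Proof of Lemma \ref{lem:main}}

The coins have two properties:
\begin{gather}
w_n<\pi\sum_{t=n+1}^m w_t\quad\text{for every checkpoint $m$ and every $n<m$},\label{eq:w1}\\
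m_j^2\,h_{m_j}\to0 .\label{eq:w2}
\end{gather}
If $n$ is not a checkpoint, the ratio of $w_n$ to the remaining weight in its block is $\delta/(1-\delta)<\pi$. If $n=m_j$, then $w_n\le\delta4^{-j}<\pi2^{-j-1}$, and the next block has weight $2^{-j-1}$. This proves \eqref{eq:w1}, which also gives $0<h_n<\pi$. The weight after block $j$ is $2^{-j}$, so $h_{m_j}\le\delta2^{-j}$. Since $m_j=O(j^2)$, \eqref{eq:w2} follows.

Against an opponent who cooperates with probability $q$, the two actions give type $i$
\[
u_i^C(q)=q(1+b_i+\ell)-\ell,\qquad u^D(q)=q(1+g).
\]
Both are affine and strictly increasing. A free type $\tau$ always defects. We will often use $\pi\Lambda=\kappa/4$.

Fix an equilibrium. Steps 1--3 apply on and off its path. Beliefs follow Bayes' rule along every continuation to which a user assigns positive probability, so the value of a plan is the average of the values of the endings it reaches.

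\medskip\noindent\textbf{Step 1: Endings with a head.}
A user whose opponent has pledged on a coin that lands heads faces cooperation with probability at least $1-\varepsilon>\kappa$. Type $\theta$ therefore cooperates, and either type obtains at least $1-\varepsilon(1+\ell)>\kappa$.

Compare the responder's two choices in a round, conditional on a head in that round. Let $\nu$ be her belief that the proposer is type $\theta$. The proposer cooperates with probability $1-\varepsilon+\varepsilon\nu$ if the responder has pledged, and with no greater probability if she has declined. So, conditional on a head, type $\theta$ weakly prefers to have pledged. Type $\tau$ strictly prefers to have declined. She obtains at most $1+\varepsilon g$ after pledging and at least $(1-\varepsilon)(1+g)$ after declining, and $\varepsilon<g/(1+2g)$.

\medskip\noindent\textbf{Step 2: Open endings.}
At open ending $k$ the responder is free. The proposer is bound with probability $\pi_k$, where $\pi_0=0$ and $\pi_k=(1-\varepsilon)\pi$ for $k\ge1$. A responder who sees a certificate faces cooperation with probability at least $1-\varepsilon$, so she cooperates if she is type $\theta$.

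Let $\mu$ be the proposer's belief that the responder is type $\theta$. Let $\varphi\le\mu$ be the probability she assigns to cooperation by a responder who sees no certificate. Let $\alpha$ be the probability the responder assigns to cooperation by a free proposer. A responder without a certificate and a free proposer then expect cooperation with respective probabilities
\[
q=\alpha+(1-\alpha)\frac{\pi_k-(1-\varepsilon)s_k}{1-s_k},
\qquad
r=\varphi+(\mu-\varphi)\frac{\varepsilon s_k}{1-\pi_k}.
\]
If $\alpha=0$, then $q\le\pi<\kappa$, so $\varphi=0$. If $\varphi=0$, then $r\le s_k<\kappa$ because $\varepsilon\le1-\pi_k$, so $\alpha=0$. Every open ending is therefore of one of two kinds.

At a \emph{cooperative} ending, $\alpha>0$ and $\varphi>0$. This requires $q\ge\kappa$ and $r\ge\kappa$, so $C$ is optimal for type $\theta$ at each information set. The proposer's probability that the responder is type $\theta$ and cooperates is
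\begin{equation}\label{eq:coop}
\varphi+(\mu-\varphi)s_k\ \ge\ r\ \ge\ \kappa .
\end{equation}
By defecting when free, either type of responder obtains at least $\kappa$, and either type of proposer obtains at least $(1-\pi)\kappa-\pi\ell\ge3\kappa/4$.

At a \emph{defensive} ending, $\alpha=\varphi=0$. If $k=0$, all utilities are zero. If $k\ge1$, a responder and a proposer of type $i$ obtain, respectively,
\[
V_i(k)=u^D\bigl((1-\varepsilon)\pi\bigr)+s_k\gamma_i,
\qquad
W_i(k,\mu)=-(1-\varepsilon)\pi\ell+s_k\,\mu\,\eta_i .
\]
Here $\gamma_\tau=0$, and
\begin{align*}
\gamma_\theta&=u_\theta^C(1-\varepsilon)-u^D(1-\varepsilon)\in(0,b-g],\\
\eta_i&=(1-\varepsilon)(1+b_i+\ell)+\varepsilon(1+g)\in[1,\Lambda].
\end{align*}
Both $V_i$ and $W_i$ are at most $\pi\Lambda=\kappa/4$. They are therefore lower bounds on utility at \emph{every} open ending $k\ge1$. Both are nondecreasing in $k$, $V_\theta$ is strictly increasing, and $W_i$ is affine and nondecreasing in $\mu$.

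\medskip\noindent\textbf{Step 3: Which responders pledge.}
We claim that a type-$\theta$ responder strictly prefers to pledge in round $n$ if either (a) open ending $2n-1$ is defensive, or (b) type $\tau$ pledges with positive probability in round $n$. By Step 1, it suffices to show that she strictly gains conditional on tails in round $n$.

In case (a), declining yields $V_\theta(2n-1)$ on tails. Suppose she pledges now and declines at her next turn. After tails in round $n$, the exchange ends at open ending $2n$, at open ending $2n+1$, or with a head in round $n+1$. These yield at least $V_\theta(2n)$, $V_\theta(2n+1)$ and $\kappa$, each of which exceeds $V_\theta(2n-1)$.

In case (b), we may assume that ending $2n-1$ is cooperative. Let $Q$ be the probability that the proposer cooperates there. On tails, declining gives $u^D(Q)$ to type $\tau$ and $u^C_\theta(Q)$ to type $\theta$. Let $Q'$ be the probability that the proposer eventually cooperates, conditional on tails in round $n$, if the responder pledges and then follows type $\tau$'s strategy. This gives type $\tau$ at most $u^D(Q')$. She is willing to pledge although she strictly loses on a head, so $Q'>Q$. Type $\theta$ can copy these pledging decisions and always cooperate, obtaining $u_\theta^C(Q')>u_\theta^C(Q)$.

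This proves the claim, and case (b) proves part (i). Consequently, whenever Bayes' rule applies, a responder's pledge weakly raises $\mu$ and her decline weakly lowers it.

\medskip\noindent\textbf{Step 4: Backward induction.}
Let $\mu_n$ be the proposer's belief at the start of round $n$. Let $N$ be the first round in which she assigns probability zero to the responder's pledging in reply to her own pledge, with $N=\infty$ if there is none. Equilibrium play cannot go beyond round $N$. By Step 3, $\mu_n$ is nondecreasing for $n\le N$, so $\mu_n\ge x$ in these rounds.

Call a turn \emph{sound} if either all types pledge there with probability one, or the open ending associated with declining there is cooperative. By \eqref{eq:coop}, part (ii) follows if all turns in rounds $n\le N$ are sound. To prove that a turn is sound, we suppose that its open ending is defensive and show that each type strictly prefers to pledge.

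We use one more bound. If the responder declines with positive probability at a sound turn in round $n$, the proposer's utility conditional on that decline is at least
\begin{equation}\label{eq:half}
(1-h_n)\frac{3\kappa}4-h_n\ell\ \ge\ \frac{3\kappa}4-\pi\Lambda\ =\ \frac\kappa2 .
\end{equation}

\smallskip\noindent\emph{(A) If $2\le n\le N$ and the responder's turn in round $n$ is sound, so is the proposer's.}
Declining yields $W_i(2n-2,\mu_n)\le\kappa/4$. Suppose the proposer pledges now and declines at her next turn. If the responder declines, she obtains at least $\kappa/2$, by \eqref{eq:half}. If the responder pledges, she obtains at least $\kappa$ on a head, and at least $W_i(2n,\mu_{n+1})\ge W_i(2n-2,\mu_n)$ on tails. Since $h_n>0$, pledging is strictly better.

\smallskip\noindent\emph{(B) The starting point.}
If $N<\infty$, set $m=N$. Since $\mu_N>0$, type $\theta$ declines in round $N$. By Step 3(a), ending $2N-1$ is cooperative, so the responder's turn in round $m$ is sound. If $m\ge2$, the proposer's turn in round $m$ is then sound by (A).

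If $N=\infty$, let $m$ be any checkpoint with
\[
h_m\Lambda<\frac{x\pi}{2m(2m-1)}=x\,(s_{2m-1}-s_{2m-2}).
\]
By \eqref{eq:w2}, all sufficiently late checkpoints qualify. We show that the proposer's turn in round $m$ is sound. Declining yields $W_i(2m-2,\mu_m)$. Suppose she pledges now and declines at her next turn. On a head she obtains at least $-\ell$. On tails she reaches open ending $2m-1$ or $2m$, with a belief whose mean is $\mu_m$, and so obtains at least $W_i(2m-1,\mu_m)$. Her gain over declining is thus at least
\[
(s_{2m-1}-s_{2m-2})\,\mu_m\eta_i-h_m\Lambda>0 .
\]

\smallskip\noindent\emph{(C) If $n<m$ and the proposer's turns in rounds $n+1,\dots,m$ are sound, so is the responder's turn in round $n$.}
Compare declining in round $n$ with pledging through round $m-1$ and declining in round $m$. On a head in round $n$, the second plan loses at most $\Lambda$. On tails, declining yields $V_i(2n-1)\le\kappa/4$, while the second plan ends in one of three ways:
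\begin{itemize}
\item a head in one of rounds $n+1,\dots,m$, which yields at least $\kappa$;
\item a decline by the proposer at a sound turn, which leads to a cooperative ending and yields at least $\kappa$;
\item open ending $2m-1$, which yields at least $V_i(2n-1)$, and at least $\kappa$ if $N<\infty$.
\end{itemize}
The third requires tails in all of rounds $n+1,\dots,m$. Set $H=1$ if $N<\infty$, and $H=\sum_{t=n+1}^mw_t\big/\sum_{t>n}w_t$ otherwise. The second plan gains at least
\[
(1-h_n)H\,\frac{3\kappa}{4}-h_n\Lambda .
\]
In both cases \eqref{eq:w1} gives $h_n<\pi(1-h_n)H$, so this gain is positive.

\smallskip
Starting from (B) and alternating (C) and (A), we obtain soundness back to the responder's turn in round 1. If $N=\infty$, the checkpoint $m$ can be arbitrarily late. Hence all turns in rounds $n\le N$ are sound, except possibly the proposer's first.

\smallskip\noindent\emph{(D) The proposer's first turn is sound.}
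Declining yields zero. If she always pledges, the exchange almost surely ends either with a head on which both have pledged or with the responder declining at a sound turn. By Step 1 and \eqref{eq:half}, she obtains at least $\kappa/2>0$.
\hfill$\square$

\subsection{Proof of Theorem \ref{thm:static}}

(i) Let both types always pledge. Beliefs remain at $x$ after pledges, and a user who declines is believed to be selfish. A free user cooperates if and only if she is type $\theta$ and either sees a certificate or faces an opponent who pledged on a coin that landed heads. All open endings are then defensive, and these actions are optimal by Steps 1 and 2. A free proposer whose responder has declined expects defection, so she also defects optimally after a head.

From any turn, always pledging yields at least $\kappa$. Declining ends the exchange. It yields at most $\kappa/4$ to a proposer, and at most $h_n\Lambda+\kappa/4\le\kappa/2$ to a responder. No plan that declines at any turn is therefore profitable.

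(ii) Let $0<x<\kappa$, and suppose some type declines with positive probability at some turn. Take the first such turn. It is reached with positive probability, with both beliefs equal to $x$, and so its open ending is also reached with positive probability. At that ending $\mu=x$ if the proposer has declined. If the responder has declined, $\mu\le x$ by Lemma~\ref{lem:main}(i). But Lemma~\ref{lem:main}(ii) requires $\mu\ge\kappa$, a contradiction. Hence $y=1$. When $\varepsilon=0$, both users are bound almost surely and both types earn $1$.

(iii) Let $v$ be the probability that a randomly chosen user is free and cooperates, and let $\bar F=xF^\theta+(1-x)F^\tau$. A selfish user can draw a fictitious type from the population, copy its pledges, and defect whenever she is free. This earns at least $\bar F+cv$. Therefore, in every equilibrium of every pledge technology,
\begin{equation}\label{eq:imit}
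-x\Delta=F^\tau-\bar F\ge cv\ge0 .
\end{equation}
Under $G$, a decline leads to an open ending with probability at least $1-\pi\ge3/4$. There the responder is free, and by Lemma~\ref{lem:main}(ii) she cooperates with probability at least $\kappa$. Half of all users are responders, so
\begin{equation}\label{eq:v}
v\ge\tfrac38\,\kappa(1-y)\ge\tfrac13\,\kappa(1-y).
\end{equation}
Combining \eqref{eq:imit} and \eqref{eq:v} gives the result.
\hfill$\square$

\subsection{Proof of Theorem \ref{thm:dynamic}}

Since $\Delta$ is bounded, $x(t)$ stays in $(0,1)$. By Theorem~\ref{thm:static}, it is nonincreasing, and it is constant on any time interval on which it is below $\kappa$. This proves part (i). By continuity, it also shows that $x(t)\ge\kappa$ in part (ii). Along any path,
\begin{equation}\label{eq:log}
\frac{d}{dt}\log(1-x)=-x\Delta .
\end{equation}
Integrating the inequality in Theorem~\ref{thm:static}(iii) and using $x(t)\ge\kappa$ gives the bound.
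\hfill$\square$

\subsection{Proof of Proposition \ref{prop:limits}}

(i) This is a quantitative form of the usual unraveling argument. Fix an equilibrium. For $k=1,\dots,K+1$, let $Y_k$ be the probability that a randomly chosen user cooperates without being bound by a pledge made before stage $k$. Then $Y_1=Y$. Set $Y_{K+2}=0$.

Let a selfish user draw a fictitious type from the population and follow its strategy before stage $k$. From then on she makes no pledge, and she defects if free. Couple this play with the play in which she follows the fictitious type throughout, using the same state, types and randomizations. Her own action changes from $C$ to $D$ with probability $Y_k$, and never changes in the other direction. The opponent's pledges through stage $k$ are unchanged, so the opponent's action changes from $C$ to $D$ with probability at most $Y_{k+1}$. For $k=K+1$ it does not change at all.

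Her own change gains at least $c$. The opponent's change from $C$ to $D$ costs her at most $\lambda c$, and the reverse change benefits her. Hence
\[
-x\Delta=F^\tau-\bar F\ge cY_k-\lambda c\,Y_{k+1}.
\]
Iterating from $k=K+1$ down to $k=1$ gives $cY\le(1+\lambda+\dots+\lambda^K)(-x\Delta)$. Now integrate, using \eqref{eq:log}.

\smallskip
In the remaining parts, nobody pledges at any history. Each user always believes that her opponent is type $\theta$ with probability $x$, independently of the state and of past pledges. These are the beliefs generated by trembles that do not depend on type. The strategies below are optimal whatever she believes about the state and past pledges.

(ii) Let a free user cooperate if and only if she is type $\theta$ and her opponent is bound. These actions are optimal. A further pledge does not affect whether the opponent is bound. If the opponent is bound, being bound oneself cannot help. If the opponent is free, being free yields $0$ and being bound yields $u_i^C(x)\le x\Lambda-\ell\le0$. So no pledge is profitable.

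(iii) If $x=0$, let every free user defect. If $x\ge\kappa$, let a free user cooperate if and only if she is type $\theta$. These actions are optimal, and pledges are useless because they do not affect the opponent's behavior. In the second case, $\Delta=-xg-(1-x)\ell\le-c$. The last claim is \eqref{eq:imit}.
\hfill$\square$

\subsection{Proof of Proposition \ref{prop:eps}}

The static claims were proved with Theorem~\ref{thm:static}. In a match where nobody declines, the responder is type $\theta$ with probability at least $x$, by Lemma~\ref{lem:main}(i). Such a responder is bypassed with probability $\varepsilon$ and then cooperates. Adding these matches to those counted in \eqref{eq:v} gives
\[
v\ge\tfrac12\,\varepsilon xy+\tfrac13\,\kappa(1-y)\ge x\min\{\varepsilon/2,\ \kappa/3\}.
\]
By \eqref{eq:imit}, $\Delta\le-c\min\{\varepsilon/2,\kappa/3\}$ in every equilibrium, so $x(t)\to0$. Since $\Delta$ is bounded, $x(t)>0$ for all $t$. Thus $0<x(t)<\kappa$ from some finite date onward. From that date, $y(t)=1$ and each user is bound with probability $1-\varepsilon$.
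\hfill$\square$

\subsection{Proof of Proposition \ref{prop:het}}

Call type $i$ a $\theta$-type if $b_i>g$ and a $\tau$-type otherwise, and let $\mu$ be the total probability of the $\theta$-types. A free $\tau$-type always defects. A free $\theta$-type cooperates only if she expects cooperation with probability at least $\kappa$, and she does cooperate if she knows that her opponent is bound.

Since $\varepsilon=0$ and $b_i\le b$, Steps 1 and 2 of the proof of Lemma~\ref{lem:main} hold with $\gamma_i=\max\{b_i-g,0\}$. In Step 1, a $\tau$-type now obtains $1+b_i<1+g$ from having pledged on a head. The one statement that may fail is that $C$ is optimal for every $\theta$-type at a cooperative ending. It was used only in Step 3(b), which we replace as follows.

Suppose some $\tau$-type pledges with positive probability in round $n$, and define $Q$ and $Q'$ from her strategy. Her utility on tails is still at most $u^D(Q')$, so $Q'>Q$. At ending $2n-1$, a $\theta$-type $i$ either always cooperates or cooperates only on seeing a certificate. She therefore obtains
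\[
\max\bigl\{u_i^C(Q),\ u^D(Q)+s_{2n-1}\gamma_i\bigr\}.
\]
Suppose she copies the $\tau$-type's pledges instead. Always cooperating then yields $u_i^C(Q')$. Cooperating only after a head or a certificate yields at least $u^D(Q')+s_{2n-1}\gamma_i$, because $s_k$ is increasing. So every $\theta$-type strictly prefers to pledge.

Thus in each round either all $\theta$-types pledge or all $\tau$-types decline. In either case a pledge weakly raises $\mu$ and a decline weakly lowers it. Step 4, the proofs of Theorem~\ref{thm:static}(i) and (ii), and inequality \eqref{eq:v} now apply unchanged.

Shares that start positive remain positive, and every state with $0<x<\kappa$ is a rest point. Hence $x(t)\ge\min\{x(0),\kappa\}$. The imitation argument behind \eqref{eq:imit} gives $\frac{d}{dt}\log z\ge cv\ge c\kappa(1-y)/3$. Integrating and using $z\le1$ gives the bound.
\hfill$\square$

\subsection{Proof of Proposition \ref{prop:M}}

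Against an $M$-user, not adopting $M$ gains $g$ for type $\tau$ and leaves type $\theta$ indifferent. So not everyone adopts $M$. Let $x'$ be the share of type $\theta$ among those who do not. Against such a user, adopting $M$ yields $u_i^C(x')$, while not adopting leads to an equilibrium of the exchange with prior $x'$.

If $x'=0$, type $\theta$ adopts $M$ and obtains $-\ell$ against non-adopters. She could secure $0$ against them by not adopting, declining and defecting. This is a contradiction.

If $x'\ge\kappa$, then $x'>x$, so some selfish users adopt $M$ and some conditional cooperators do not. Let $Q$ be the probability that the opponent cooperates against type $\theta$'s strategy in the exchange. By Step 4 of the proof of Lemma~\ref{lem:main}, every open ending she reaches is cooperative. At every ending she reaches, she is therefore either bound or finds $C$ optimal, and her utility is $u_\theta^C(Q)$. Since she is willing not to adopt $M$, we have $Q\ge x'$. By copying her pledges and cooperating, type $\tau$ obtains $u_\tau^C(Q)\ge u_\tau^C(x')$ against non-adopters. Type $\tau$ also strictly gains from not adopting against $M$-users, who have positive mass. So she does not adopt $M$, again a contradiction.

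Hence $0<x'<\kappa$. By Theorem~\ref{thm:static}(ii), nobody declines in the exchange, which yields $1+b_i>u_i^C(x')$. Therefore nobody adopts $M$. Conversely, the same inequality shows that universal non-adoption of $M$, followed by the strategies of Theorem~\ref{thm:static}(i), is an equilibrium.
\hfill$\square$

\begin{thebibliography}{99}

\bibitem[Abreu and Matsushima(1992)]{AbreuMatsushima}
Abreu, D. and H. Matsushima (1992): ``Virtual Implementation in Iteratively Undominated Strategies: Complete Information,'' \emph{Econometrica}, 60, 993--1008.

\bibitem[Andreoni and Samuelson(2006)]{AndreoniSamuelson}
Andreoni, J. and L. Samuelson (2006): ``Building Rational Cooperation,'' \emph{Journal of Economic Theory}, 127, 117--154.

\bibitem[Ao and Wu(2026)]{AoWu}
Ao, W. and J. Wu (2026): ``Moral AI and the Erosion of Its Own Demand,'' arXiv:2611.25213.

\bibitem[Chassang(2026)]{Chassang}
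Chassang, S. (2026): ``Interactive Alignment,'' arXiv:2607.25019.

\bibitem[Dafoe et~al.(2020)]{Dafoe}
Dafoe, A., et al. (2020): ``Open Problems in Cooperative AI,'' arXiv:2012.08630.

\bibitem[Dekel et~al.(2007)]{DEY}
Dekel, E., J. C. Ely, and O. Yilankaya (2007): ``Evolution of Preferences,'' \emph{Review of Economic Studies}, 74, 685--704.

\bibitem[Deng and Conitzer(2017)]{DengConitzer}
Deng, Y. and V. Conitzer (2017): ``Disarmament Games,'' \emph{Proceedings of the 31st AAAI Conference on Artificial Intelligence}.

\bibitem[Fudenberg and Tirole(1991)]{FudenbergTirole}
Fudenberg, D. and J. Tirole (1991): ``Perfect Bayesian Equilibrium and Sequential Equilibrium,'' \emph{Journal of Economic Theory}, 53, 236--260.

\bibitem[Geffner et~al.(2025)]{GOC}
Geffner, I., C. Oesterheld, and V. Conitzer (2025): ``Maximizing Social Welfare with Side Payments,'' arXiv:2508.07147.

\bibitem[G\"uth and Yaari(1992)]{GuthYaari}
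G\"uth, W. and M. Yaari (1992): ``Explaining Reciprocal Behavior in Simple Strategic Games: An Evolutionary Approach,'' in \emph{Explaining Process and Change}, ed. by U. Witt, University of Michigan Press.

\bibitem[Hendrycks(2023)]{Hendrycks}
Hendrycks, D. (2023): ``Natural Selection Favors AIs over Humans,'' arXiv:2303.16200.

\bibitem[Kreps et~al.(1982)]{KMRW}
Kreps, D. M., P. Milgrom, J. Roberts, and R. Wilson (1982): ``Rational Cooperation in the Finitely Repeated Prisoners' Dilemma,'' \emph{Journal of Economic Theory}, 27, 245--252.

\bibitem[Lo and Zhao(2026)]{LoZhao}
Lo, A. W. and C. Zhao (2026): ``The Coevolution and Coexistence of Humans and AI,'' arXiv:2611.25393.

\bibitem[Martin and Schlag(2019)]{MartinSchlag}
Martin, S. and K. H. Schlag (2019): ``Split It Up to Create Incentives: Investment, Public Goods and Crossing the River,'' working paper, University of Vienna.

\bibitem[Matsushima(2008)]{Matsushima}
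Matsushima, H. (2008): ``Role of Honesty in Full Implementation,'' \emph{Journal of Economic Theory}, 139, 353--359.

\bibitem[Monderer and Tennenholtz(2004)]{MondererTennenholtz}
Monderer, D. and M. Tennenholtz (2004): ``K-Implementation,'' \emph{Journal of Artificial Intelligence Research}, 21, 37--62.

\bibitem[Pitchford and Snyder(2004)]{PitchfordSnyder}
Pitchford, R. and C. M. Snyder (2004): ``A Solution to the Hold-Up Problem Involving Gradual Investment,'' \emph{Journal of Economic Theory}, 114, 88--103.

\bibitem[Renou(2009)]{Renou}
Renou, L. (2009): ``Commitment Games,'' \emph{Games and Economic Behavior}, 66, 488--505.

\bibitem[Salcedo(2013)]{Salcedo}
Salcedo, B. (2013): ``Implementation without Commitment in Moral Hazard Environments,'' arXiv:1303.0916.

\bibitem[Schelling(1960)]{Schelling}
Schelling, T. C. (1960): \emph{The Strategy of Conflict}, Harvard University Press.

\bibitem[Tennenholtz(2004)]{Tennenholtz}
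Tennenholtz, M. (2004): ``Program Equilibrium,'' \emph{Games and Economic Behavior}, 49, 363--373.

\bibitem[Watson(2002)]{Watson}
Watson, J. (2002): ``Starting Small and Commitment,'' \emph{Games and Economic Behavior}, 38, 176--199.

\end{thebibliography}

\end{document}
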